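\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EECE}{\mathrm{EECE}}
\newcommand{\TECE}{\mathrm{TECE}}

\title{Why does the EECE converge?\\ A short proof of consistency for epistemic calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Second-order classifiers report a distribution over probabilities, and this report has to be checked against data. For this purpose, Hoarau recently introduced the Expected Epistemic Calibration Error (EECE), with a theorem stating that it converges to the True Epistemic Calibration Error (TECE). We give a short, self-contained proof. A mean squared error is never smaller than the variance, so the TECE is \emph{exactly} a sum over bins, whatever the bins are. The variance then cancels from the comparison with the EECE, and one Lipschitz estimate finishes the argument. It also shows that the asymptotic bias is at most $3K\delta$, for a Lipschitz constant $K$ and bins of diameter at most $\delta$. As in the original proof, a vector of predictions and the distribution it represents are taken to lie in the same bin. We show that this convention cannot simply be dropped, and we find the exact condition that replaces it for sampled ensembles.
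\end{abstract}

\section{Introduction}\label{section:intro}

A classifier used for consequential decisions is expected to say how sure it is. Bayesian models and ensembles go one step further: they return a distribution over probabilities, whose spread is read as epistemic uncertainty. Such outputs are usually evaluated by grouping similar predictions into bins and comparing each group with the observed labels. To interpret the resulting score, one needs to know what it converges to.

For first-order classifiers, this is well understood. Vaicenavicius et al.~\cite[Theorem~1]{vaicenavicius} prove that binned calibration errors are consistent when the calibration function is Lipschitz and the bins shrink. They also note, after their Theorem~2, that binning loses nothing when the calibration residual keeps one sign on each bin. Futami and Fujisawa~\cite[Theorem~3]{futami} bound the binning bias by $(1+K)/M$ for $M$ bins of equal width and a $K$-Lipschitz calibration function.

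A second line of work concerns what a prediction leaves out. Inputs that receive the same prediction may have different class probabilities. Their variation is the grouping loss of Kull and Flach~\cite{kull}, and Perez-Lebel et al.~\cite{perez} detect it with partitions that separate such inputs.

For second-order classifiers, Hoarau~\cite{hoarau} defines epistemic calibration, a population error (the TECE) and a binned estimator (the EECE). The main theoretical result of that paper, its Theorem~3, is the consistency of this estimator. The proof given there, which is the only one we know, follows the first-order one. It invokes an extension of the consistency theorem of~\cite{vaicenavicius}, introduces the mixture distribution of each bin, compares the estimator with an auxiliary sum, and takes a Riemann--Stieltjes limit of that sum over a space of distributions. We show that these steps are unnecessary:
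\begin{itemize}
    \item We prove the consistency theorem from the law of large numbers and a single inequality, which also gives an explicit bound on the bias.
    \item We make explicit a convention about bins on which the original proof relies, and we show by an example that consistency can fail without it.
    \item For sampled ensembles, we replace this convention by a necessary and sufficient condition.
\end{itemize}
Section~\ref{section:background} fixes the setting and Section~\ref{section:main} states the results. Section~\ref{section:examples} tests the hypotheses on examples, and Section~\ref{section:conclusion} compares the two proofs. The consistency theorem needs only the first two proofs of Appendix~\ref{app:proofs}.

\section{Second-Order Models \& Calibration Errors}\label{section:background}

We recall the definitions of~\cite{hoarau}, and then the conventions needed to read its theorem. All sets and maps are assumed measurable.

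\subsection{Second-order models}

Let $(X,Y)$ take values in $\mathcal{X}\times\{0,1\}$, and let $(x_n,y_n)_{n\le N}$ be i.i.d.\ copies of it. A second-order model is a probability distribution $\Pi$ on classifiers $h:\mathcal{X}\to[0,1]$. We write $\Pi(x)\in\mathcal{P}([0,1])$ for the law of $h(x)$ when $h\sim\Pi$, and $EU(x)$ for its variance. The mean of $\Psi\in\mathcal{P}([0,1])$ is $\Delta_\Psi$. The two calibration functions $r,\nu:\mathcal{P}([0,1])\to[0,1]$ are
\begin{equation}
r(\Psi):=P(Y=1\mid \Pi(X)=\Psi),\qquad \nu(\Psi):=\E_{\phi\sim\Psi}\big[(r(\Psi)-\phi)^2\big],
\end{equation}
where one version of the conditional probability is fixed.

\begin{definition}[True Epistemic Calibration Error]
$\TECE:=\E\,\big|\nu(\Pi(X))-EU(X)\big|$.
\end{definition}

\subsection{The binned estimator}

An ensemble $H=(h_1,\dots,h_k)$, of size $|H|=k$, produces the vector
\[
Z:=(h_1(X),\dots,h_k(X))\in[0,1]^k.
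\]
For each $M$ and $H$, let $\{I_m\}$ be a finite family of disjoint bins, fixed independently of the sample, whose union contains $Z$ almost surely. This includes the partitions of the cube into $M$ bins used in~\cite{hoarau}, but for us $M$ is only an index. Let $B_m$ be the set of indices $n$ such that $(h(x_n))_{h\in H}\in I_m$. Denote by $\mathrm{acc}(I_m)$, $\mathrm{conf}_h(I_m)$ and $\mathrm{trust}(I_m)$ the averages over $B_m$ of $y_n$, $h(x_n)$ and $EU(x_n)$.

\begin{definition}[Expected Epistemic Calibration Error]
With empty bins contributing zero,
\begin{equation}\label{eq:eece}
\EECE_{M,H}:=\sum_m\frac{|B_m|}{N}\left|\frac1k\sum_{h\in H}\big(\mathrm{acc}(I_m)-\mathrm{conf}_h(I_m)\big)^2-\mathrm{trust}(I_m)\right|.
\end{equation}
\end{definition}

\subsection{Vectors, distributions and limits}\label{section:conventions}

A vector $z\in[0,1]^k$ represents the empirical distribution of its coordinates, which gives a meaning to $r(z)$, $\nu(z)$ and $\Delta_z$. The metric $d$ is unspecified in~\cite{hoarau}, and we allow any pseudometric on the vectors together with the distributions $\Pi(x)$. One example is the Wasserstein distance $W_1$. We say that $r$ and $\nu$ are $K$-Lipschitz if they are so for $d$, with the same $K$ for all $H$. The mesh of the bins is
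\[
\delta_{M,H}:=\max_m\ \sup_{a,b\in I_m}d(a,b).
\]

The proof in~\cite{hoarau} regards $\Pi(X)$ as a point of the bin that receives $Z$. Indeed, it defines $B_m$ through the vector, takes the limit of $|B_m|/N$ to be $P(\Pi(X)\in I_m)$, and bounds distances from $\Pi(X)$ by the diameter of $I_m$. We state this convention explicitly: the disjoint bins also contain the distributions $\Pi(x)$, and almost surely
\begin{equation}\label{eq:C}
Z\in I_m\iff \Pi(X)\in I_m. \tag{C}
\end{equation}
A bin is called convex when its vectors form a convex subset of $[0,1]^k$.

Finally, for an array $a_{M,H}$ we write
\[
a_{M,H}\to0\qquad\text{for}\qquad \lim_{M\to\infty}\ \limsup_{|H|\to\infty}|a_{M,H}|=0 .
\]
The mesh condition of~\cite{hoarau} is used there uniformly in $H$, since $M$ is chosen before $|H|$ tends to infinity. It therefore implies $\delta_{M,H}\to0$.

\section{Consistency of the EECE}\label{section:main}

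We first bound the bias for one ensemble and one family of bins. The limit statements follow from this bound.

\subsection{A bias bound}

Put $R:=r(\Pi(X))$. A bar denotes conditional expectation given the bin of $Z$. Thus $\bar Y$ is the true frequency of positive labels in that bin, and $\bar Z$ is its mean prediction vector. Expectations are over $(X,Y)$, with $H$ fixed. Define
\begin{equation}
\eta_{M,H}:=\E\,d\big(\Pi(X),\bar Z\big),\qquad \lambda_{M,H}:=\E\,|\bar Y-\bar R|.
\end{equation}
The first quantity measures how coarse the bins are. The second measures what they reveal about $Y$ beyond $\Pi(X)$.

\begin{proposition}\label{prop:bias}
Let $r$ and $\nu$ be $K$-Lipschitz. For any ensemble and any bins, $\EECE_{M,H}$ converges almost surely, as $N\to\infty$, to a number $L_{M,H}$ such that
\begin{equation}
|L_{M,H}-\TECE|\le 3K\eta_{M,H}+2\lambda_{M,H}.
\end{equation}
\end{proposition}

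The proof is in Appendix~\ref{app:proofs}. Since $\nu(\Pi(X))\ge EU(X)$, averaging over bins inside the absolute value does not change the TECE. The two errors then have the same form and the same trust term, and only the squared errors remain to be compared.

\subsection{The consistency theorem}

For convex bins satisfying~\eqref{eq:C}, the term $\lambda_{M,H}$ vanishes and $\eta_{M,H}$ is at most the mesh. This gives Theorem~3 of~\cite{hoarau}, with a rate.

\begin{theorem}\label{thm:main}
Let $r$ and $\nu$ be $K$-Lipschitz, and let the bins be convex and satisfy~\eqref{eq:C}. Then $|L_{M,H}-\TECE|\le3K\delta_{M,H}$. In particular, if $\delta_{M,H}\to0$, then almost surely
\begin{equation}\label{eq:main}
\lim_{M\to\infty}\ \lim_{|H|\to\infty}\ \lim_{N\to\infty}\EECE_{M,H}=\TECE .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Nothing in the hypotheses relates the bins used for different ensembles, so we understand~\eqref{eq:main} as $L_{M,H}-\TECE\to0$. This is the displayed identity whenever the middle limit exists. In general, it says that the identity holds with both the upper and the lower limit in $|H|$.

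\subsection{Binning the vectors alone}

An implementation sees only the vectors, and its bins need not satisfy~\eqref{eq:C}. Proposition~\ref{prop:bias} still applies, and the condition it gives is exact.

\begin{theorem}\label{thm:iff}
Let $H$ consist of the first $|H|$ terms of an i.i.d.\ sequence from $\Pi$, independent of the data, and let $d$ metrize weak convergence on $\mathcal{P}([0,1])$. Let $r$ and $\nu$ be $K$-Lipschitz, and let the bins be convex sets of vectors with $\delta_{M,H}\to0$. Then, for almost every sequence, \eqref{eq:main} holds if and only if $\lambda_{M,H}\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. By Jensen's inequality, $\lambda_{M,H}^2\le\E[(P(Y=1\mid X)-R)^2]$, which is the grouping loss~\cite{kull,perez} of the prediction $\Pi(X)$. The condition is therefore automatic when $P(Y=1\mid X)$ is a function of $\Pi(X)$.

\section{Examples}\label{section:examples}

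In the first two examples $d=W_1$, and $\Pi$ is the law of a classifier $h_u$ with $u$ uniform on $[0,1]$. The ensemble is $(h_{u_1},\dots,h_{u_k})$, where $u_1,u_2,\dots$ are independent and uniform.

\subsection{A model that satisfies the hypotheses}

Let $X$ be uniform on $[0,1]$, let $P(Y=1\mid X=x)=x$, and let $h_u(x)=ux$. Then $\Pi(x)$ is uniform on $[0,x]$. We may take $r(\Psi)=\min(1,2\Delta_\Psi)$, and both $r$ and $\nu$ are $6$-Lipschitz. Cut $[0,1]$ into $M$ equal intervals, and let $I_m$ contain the vectors $x\cdot(u_1,\dots,u_k)$ and the distributions $\Pi(x)$ for $x$ in the $m$-th interval. These $M$ bins are convex and satisfy~\eqref{eq:C}. Their mesh is at most $1/M+W_1((u_1,\dots,u_k),\Pi(1))$, and the last term vanishes almost surely as $k\to\infty$. By Theorem~\ref{thm:main}, the EECE converges to $\TECE=\E[(X/2)^2]=1/12$.

\subsection{Can the convention be dropped?}

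It cannot, because the vector records which classifier made which prediction and the distribution does not.

\begin{proposition}\label{prop:counter}
Let $X$ be uniform on $\{0,1\}$, let $Y=X$, and let $h_u(0)=u$ and $h_u(1)=1-u$. Then $r$ and $\nu$ can be taken $1$-Lipschitz, and $\TECE=0$. Almost surely, $\liminf_{|H|\to\infty}L_{M,H}\ge1/12$ for every choice of bins. For the grid of side $1/M$, with $M\ge2$, whose bins are convex and have diameter at most $1/M$, the limit is $1/4$.
\end{proposition}

The computation is in Appendix~\ref{app:examples}.

\subsection{How many bins?}

We did not require exactly $M$ bins that fill the whole cube. Theorem~\ref{thm:main} covers such bins, but they cannot shrink when $|H|$ tends to infinity first. One has to let their number grow with $|H|$, as a grid does, or cover only the predictions that occur, as in the first example.

\begin{proposition}\label{prop:cube}
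Let $r$ and $\nu$ be $K$-Lipschitz, and fix $M$. For $|H|$ large enough, every partition of $[0,1]^{|H|}$ into $M$ convex bins satisfies $48K\delta_{M,H}\ge1$.
\end{proposition}

This is also proved in Appendix~\ref{app:examples}.

\section{Discussion \& Conclusion}\label{section:conclusion}

We have derived the consistency of the EECE from one inequality, valid for every ensemble and every family of bins. Its ingredients are known. The law of large numbers within bins and the Lipschitz comparison with a bin average are used in~\cite{vaicenavicius,hoarau}, and explicit bounds on the first-order binning bias appear in~\cite{futami}. The inequality $\nu(\Pi(X))\ge EU(X)$ comes from the bias--variance identity, which Hoarau uses to characterize epistemic calibration~\cite[Proposition~1]{hoarau} but not to prove consistency. The simplification comes from combining it with the observation of~\cite{vaicenavicius} that a residual of constant sign can be binned without loss. No integral is then left to approximate, and no first-order consistency theorem is needed.

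The bound also separates two sources of bias. Finer bins reduce the first, but they need not reduce the second, which arises when the bins distinguish inputs with the same predictive distribution. A positive EECE can then persist for a model whose TECE is zero. Like the original proof, ours treats bins fixed independently of the evaluation sample, and does not cover clusters fitted on that same sample.

\appendix
\setcounter{theorem}{0}
\setcounter{proposition}{0}

\section{Proofs}\label{app:proofs}

We drop the subscripts $M,H$ from $L$, $\delta$, $\eta$ and $\lambda$.

\begin{proposition}
Let $r$ and $\nu$ be $K$-Lipschitz. For any ensemble and any bins, $\EECE_{M,H}$ converges almost surely, as $N\to\infty$, to a number $L$ such that $|L-\TECE|\le3K\eta+2\lambda$.
\end{proposition}

\begin{proof}
Put $U:=EU(X)$, $V:=\nu(\Pi(X))$ and $q(a,z):=\frac1k\sum_i(a-z_i)^2$. The function $q$ is $2$-Lipschitz in $a\in[0,1]$, and $q(r(z),z)=\nu(z)$.

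Bins of probability zero are almost surely empty. In each of the finitely many others, the strong law of large numbers applies to the weight and the averages in~\eqref{eq:eece}. The EECE therefore converges almost surely to
\begin{equation}\label{eq:L}
L=\E\,|q(\bar Y,\bar Z)-\bar U|.
\end{equation}
The variance of $\Pi(X)$ is its smallest mean squared distance to a point, so $V\ge U$. Hence $\bar V\ge\bar U$, and
\begin{equation}\label{eq:T}
\TECE=\E[V-U]=\E\,|\bar V-\bar U|.
\end{equation}
Since $\bar Z$ is constant on each bin, the differences $\bar R-r(\bar Z)$ and $\bar V-\nu(\bar Z)$ are the bin averages of $r(\Pi(X))-r(\bar Z)$ and $\nu(\Pi(X))-\nu(\bar Z)$. Each thus has expected absolute value at most $K\eta$, which gives
\begin{equation}\label{eq:lip}
\E\,|q(\bar R,\bar Z)-\bar V|\le2\,\E\,|\bar R-r(\bar Z)|+\E\,|\nu(\bar Z)-\bar V|\le3K\eta.
\end{equation}
Subtracting~\eqref{eq:T} from~\eqref{eq:L} and using~\eqref{eq:lip}, we obtain
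\[
|L-\TECE|\le\E\,|q(\bar Y,\bar Z)-\bar V|\le2\,\E\,|\bar Y-\bar R|+3K\eta. \qedhere
\]
\end{proof}

\begin{theorem}
Let $r$ and $\nu$ be $K$-Lipschitz, and let the bins be convex and satisfy~\eqref{eq:C}. Then $|L-\TECE|\le3K\delta$. In particular, if $\delta\to0$, then~\eqref{eq:main} holds almost surely.
\end{theorem}

\begin{proof}
By~\eqref{eq:C}, the bin is a function of $\Pi(X)$. Since $R=\E[Y\mid\Pi(X)]$, the tower property gives $\bar Y=\bar R$, so $\lambda=0$. A convex subset of $\mathbb{R}^k$, closed or not, contains the mean of any bounded random vector with values in it~\cite[Section~10.2]{dudley}. Thus $\bar Z$ lies in the same bin as $Z$, and hence as $\Pi(X)$, so $\eta\le\delta$. Now apply Proposition~\ref{prop:bias}.
\end{proof}

This completes the proof of the consistency theorem. The remaining arguments concern the sharpness of its hypotheses.

\begin{theorem}
Let $H$ consist of the first $|H|$ terms of an i.i.d.\ sequence from $\Pi$, independent of the data, and let $d$ metrize weak convergence on $\mathcal{P}([0,1])$. Let $r$ and $\nu$ be $K$-Lipschitz, and let the bins be convex sets of vectors with $\delta\to0$. Then, for almost every sequence, \eqref{eq:main} holds if and only if $\lambda\to0$.
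\end{theorem}

\begin{proof}
The space $\mathcal{P}([0,1])$ is compact, so $d$ is bounded and $\Psi\mapsto\Delta_\Psi$ is uniformly continuous. For each $x$, the Glivenko--Cantelli theorem shows that the empirical distribution of $h_1(x),\dots,h_k(x)$ converges weakly to $\Pi(x)$, almost surely. By Fubini's theorem and bounded convergence, $\E\,d(\Pi(X),Z)$ vanishes as $k\to\infty$ for almost every sequence. Fix such a sequence. Convexity gives $d(Z,\bar Z)\le\delta$, so
\[
\eta\le\E\,d(\Pi(X),Z)+\delta\to0 .
\]
If $\lambda\to0$, Proposition~\ref{prop:bias} now gives~\eqref{eq:main}.

For the converse, expand
\[
q(\bar Y,\bar Z)=q(\bar R,\bar Z)+(\bar Y-\bar R)^2+2(\bar Y-\bar R)(\bar R-\Delta_{\bar Z}).
\]
Remove the absolute value in~\eqref{eq:L}, and use~\eqref{eq:T}, \eqref{eq:lip} and Jensen's inequality. As $\bar R-\Delta_{\bar Z}$ is constant on each bin, we get
\begin{equation}\label{eq:lower}
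L\ge\TECE-3K\eta+\lambda^2+2\,\E\big[(Y-R)(\bar R-\Delta_{\bar Z})\big].
\end{equation}
We have $|Y-R|\le1$, and $\E[(Y-R)(R-\Delta_{\Pi(X)})]=0$ because the second factor is a function of $\Pi(X)$. The expectation in~\eqref{eq:lower} is therefore at most
\[
\E\,|\bar R-R|+\E\,|\Delta_{\Pi(X)}-\Delta_{\bar Z}|
\]
in absolute value. The first term is at most $2K\eta$, by comparing both $\bar R$ and $R$ with $r(\bar Z)$. The second tends to zero with $\eta$, by uniform continuity and Markov's inequality. Hence $L-\TECE\to0$ forces $\lambda\to0$.
\end{proof}

\section{Details of the examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Both $\Pi(0)$ and $\Pi(1)$ are uniform on $[0,1]$, so we may take $r\equiv1/2$. Then $\nu(\Psi)=\E_{\phi\sim\Psi}[(1/2-\phi)^2]$ is $1$-Lipschitz for $W_1$. Moreover $U=V=1/12$, so $\TECE=0$.

The vector $Z$ equals $(u_i)_{i\le k}$ when $Y=0$ and $(1-u_i)_{i\le k}$ when $Y=1$. If these two vectors share a bin, then $\bar Y$ and all coordinates of $\bar Z$ equal $1/2$, and~\eqref{eq:L} gives $L=1/12$. Otherwise $\bar Y=Y$ and $\bar Z=Z$, so
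\[
L=\Big|\frac1k\sum_{i\le k}u_i^2-\frac1{12}\Big|,
\]
and this expression tends to $1/4$ almost surely. A grid of side at most $1/2$ separates the two vectors once $|1-2u_i|>1/2$ for some $i\le k$. Almost surely, this holds for all large $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
For large $k$, the cube has $M+1$ vertices that differ pairwise in at least $k/4$ coordinates. Indeed, independent uniform vertices have this property with probability tending to one. Two of these vertices, $a$ and $b$, share a bin, which also contains $c=(a+b)/2$. With $t=r(c)$,
\[
\frac{q(t,a)+q(t,b)}2-q(t,c)=\frac1{4k}\sum_i(a_i-b_i)^2\ge\frac1{16}.
\]
On the other hand, $|q(t,z)-q(t,c)|\le2|r(c)-r(z)|+|\nu(z)-\nu(c)|\le3K\delta$ for $z\in\{a,b\}$. Hence $3K\delta\ge1/16$.
\end{proof}

\end{document}
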